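# On the Number of Walkers Needed by the Stretch Move Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

The stretch move of Goodman and Weare, the default sampler in the `emcee` package, is routinely applied to targets that are not log-concave. Its geometric ergodicity is listed as an open problem by Tan and Chen (2026). The theory of a related diffusion suggests that $d+2$ walkers should be enough in dimension $d$. We show that without log-concavity the required number is different:

(a) For every mixture of $k\ge2$ overlapping log-concave densities, $kd+1$ walkers give a relaxation time polynomial in the dimension and the inverse overlap. No smoothness or conditioning is assumed.

(b) This number is exact for $d\ge2$. Every Gaussian mixture of $k$ distinct linear regressions has zero spectral gap with $kd$ walkers.

(c) For some smooth perturbations of the Gaussian potential, of arbitrarily slow growth, no number of walkers gives geometric ergodicity.

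## 1 Introduction

An ensemble sampler maintains $N$ points, called *walkers*, and uses some of them to propose moves for the others. The stretch move (Goodman and Weare, 2010) replaces a walker by a random affine combination of itself and one other walker. Its proposals take on the shape of the target without gradients or a covariance estimate, and it behaves identically in all affine coordinates. Through `emcee` (Foreman-Mackey et al., 2013) it has become a standard tool for Bayesian inference.

This construction also makes the sampler hard to analyze, since an ensemble lying near a hyperplane proposes only moves that stay near that hyperplane. Analyses of the stretch move have concentrated on its scaling for Gaussian targets (Huijser et al., 2015; Chen, 2025). More is known about its continuous-time relative, affine invariant Langevin dynamics. Garbuno-Inigo et al. (2020) proved that this diffusion is ergodic for targets with Gaussian-type tails once $N\ge d+2$. Tan and Chen (2026) proved its geometric ergodicity, and they describe the question as open for the stretch move.

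One might expect $d+2$ walkers to suffice on any reasonable target. This fails already for a mixture of two Gaussians, even with the $2d$ walkers that `emcee` requires as a minimum. Our contributions are as follows.

1. A lower bound on the spectral gap for mixtures of $k$ log-concave densities with $N\ge\max\{kd+1,d+2\}$ walkers. It implies geometric ergodicity for every finite Gaussian mixture, and every bounded perturbation of one, at this ensemble size. (Section 4)
2. A criterion for the gap to vanish whenever $N\le kd$. It gives the exact threshold for mixtures of linear regressions and for an open set of two-component Gaussian mixtures. (Section 5.1)
3. A negative answer in general. There is a smooth target with bounded Hessian on which random-walk Metropolis is geometrically ergodic but the stretch move is not, for any $N$. (Section 5.2)

## 2 Preliminaries and Overview

We write $|\cdot|$ for the Euclidean or Frobenius norm and $B$ for the unit ball of $\mathbb R^d$. The letter $C$ denotes an absolute constant that may change between lines. Given a target density $\pi$ on $\mathbb R^d$, the sampler acts on ensembles $X=(x_1,\dots,x_N)$ and targets $\Pi=\pi^{\otimes N}$. Let $T^{ij}_zX$ be $X$ with $x_i$ replaced by $x_j+z(x_i-x_j)$. This map is linear with Jacobian $z^d$.

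**Definition 2.1 (Stretch move).** Choose an ordered pair $i\ne j$ uniformly, and draw $z$ from the density $g(z)=(2z)^{-1/2}$ on $[1/2,2]$. Move to $T_z^{ij}X$ with probability $\min\{1,z^{d-1}\Pi(T_z^{ij}X)/\Pi(X)\}$, and otherwise stay at $X$. We call this kernel $\mathsf P$.

Note that $1/2\le g\le1$ on its support. For each pair $(i,j)$ the update is reversible (Goodman and Weare, 2010), and this remains true if $\Pi$ is replaced by any density on ensembles.

**Measuring convergence.** For an integrable weight $q\ge0$ on ensembles, define

$$
\mathcal E^q_{ij}(f)=\frac12\iint g(z)\min\{q(X),z^{d-1}q(T^{ij}_zX)\}\,\big(f(T^{ij}_zX)-f(X)\big)^2\,dX\,dz,
$$

and let $\mathcal E^q=\sum_{i\ne j}\mathcal E^q_{ij}$. The spectral gap of $\mathsf P$ is

$$
\operatorname{gap}_N(\pi)=\inf_f\frac{\mathcal E^\Pi(f)}{N(N-1)\operatorname{Var}_\Pi f}.
$$

The chain is *geometrically ergodic* if there are $r<1$ and a finite function $M$ with $\|\mathsf P^t(X,\cdot)-\Pi\|_{\rm TV}\le M(X)r^t$ for all $t$ and $\Pi$-almost every $X$. This requires a positive gap (Fact A.6).

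We use two properties of these forms. First, the minimum is superadditive, so

$$
\mathcal E^{q+q'}\ge\mathcal E^q+\mathcal E^{q'},\tag{1}
$$

and likewise for integrals of weights. Second, if $q$ is a probability density, then $\mathcal E^q_{ij}$ is the Dirichlet form of a Markov kernel. Hence $\mathcal E^q_{ij}(u)\le2\|u\|_{L^2(q)}^2$, and

$$
\mathcal E^q(u)\le2\mathcal E^q(f)+4N^2\|f-u\|_{L^2(q)}^2.\tag{2}
$$

**Lemma 2.2.** For every $\pi$, the quantity $N\operatorname{gap}_N(\pi)$ is nondecreasing in $N$.

Each target therefore has a threshold ensemble size, possibly infinite, at which the gap becomes positive.

### 2.1 Understanding the Role of the Ensemble Size

**A group of $d+1$ walkers keeps its orientation.** Let

$$
o(x_1,\dots,x_{d+1})=\operatorname{sign}\det(x_2-x_1,\dots,x_{d+1}-x_1).
$$

A move within the group multiplies this determinant by $z>0$. So $\operatorname{gap}_N(\pi)=0$ for every $\pi$ when $N\le d+1$.

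**A group of $d$ walkers keeps its hyperplane.** Such a group needs an outside partner to leave its affine hull. Suppose the restriction of $\pi$ to a hyperplane has $k$ distant peaks of comparable height, each holding $d$ walkers. Proposals that use an outside partner are then too long to be accepted often, and all $kd$ walkers are trapped.

**One more walker removes the trap.** Assign each of $kd+1$ walkers to one of $k$ log-concave components. Some component receives at least $d+1$ of them. We show that these reach equilibrium unaided, apart from their orientation. They then serve as partners for the other walkers, which in turn allow the orientation to change.

## 3 Related Work

**Ensemble samplers.** Proposals built from other members of a population go back to adaptive direction sampling (Gilks et al., 1994). Huijser et al. (2015) documented slow behavior of the stretch move in high dimensions. Chen (2025) computed its limiting acceptance rate and jump distance for Gaussian targets at stationarity. Neither paper bounds the spectral gap from below. Garbuno-Inigo et al. (2020) noted the obstruction at $N=d+1$ for the diffusion. We are not aware of an earlier result in which the required ensemble size depends on the number of mixture components.

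**Mixtures and conductance.** Decomposing a Metropolis chain along the components of a mixture is due to Madras and Randall (2002). For an ensemble, the components are products of different densities, and the main work is to show that these have a gap. Lemma 4.6 uses the standard combination of one-step overlap and isoperimetry, as in Lovász and Vempala (2007).

**Degenerate states.** Our treatment of flat ensembles is in the spirit of Poincaré inequalities weighted by distance to the boundary (Boas and Straube, 1988) and of the cold-start analysis of Narayanan et al. (2023). Lemma C.1 follows the slice sampling argument of Natarovskii et al. (2021). Lemma C.2 uses the Pauli bound for antisymmetric functions (see Coleman, 1963).

## 4 A Spectral Gap for Mixtures

### 4.1 The Stretch Move Converges with $kd+1$ Walkers

**Definition 4.1 (Overlap).** Let $\pi=\sum_{c=1}^kw_c\pi_c$ be a mixture of log-concave densities. Its *overlap* is

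$$
\omega=\min_{c,c'}\int\min\{w_c\pi_c,\,w_{c'}\pi_{c'}\}.
$$

The overlap is affine invariant, and it is positive whenever all components have full support. Taking $c=c'$ shows that $k\le1/\omega$.

**Theorem 4.2.** Let $\pi$ be a mixture of $k$ log-concave densities on $\mathbb R^d$ with overlap $\omega>0$, and let $N_0=\max\{kd+1,d+2\}$. For all $N\ge N_0$,

$$
\operatorname{gap}_N(\pi)\ge\frac1N\Big(\frac{\omega}{2d}\Big)^{C}.
$$

**Corollary 4.3.** In the same setting, let $\tilde\pi$ be a density with $e^{-b}\pi\le\tilde\pi\le e^b\pi$, and let $N\ge N_0$. The stretch move for $\tilde\pi$ is geometrically ergodic. For every initial law $\nu$,

$$
\chi^2(\nu\mathsf P^t\,\|\,\tilde\pi^{\otimes N})\le\chi^2(\nu\,\|\,\tilde\pi^{\otimes N})\exp\Big(-\frac tN\,e^{-2bN_0}\Big(\frac\omega{2d}\Big)^C\Big).
$$

**Remark 4.4.** With $k=1$, the corollary covers every $C^2$ potential whose Hessian is at least $\alpha I$, $\alpha>0$, outside a ball. This includes the class of Garbuno-Inigo et al. (2020). Such a potential becomes convex after adding a bounded radial function whose derivative rises steeply across the ball and then falls to zero with slope $-\alpha$.

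### 4.2 Proof Overview

Write $A\lesssim A'$ for $A\le(2d/\omega)^CA'$, with $\omega=1$ in statements about a single density. The proof rests on two lemmas. The first says that $d+1$ walkers in a common component forget everything except their orientation.

**Lemma 4.5.** Let $\mu$ be a log-concave density on $\mathbb R^d$, and let $q=\mu^{\otimes(d+1)}$. For all $f\in L^2(q)$,

$$
\|f-\mathbb E_q[f\mid o]\|_{L^2(q)}^2\lesssim\mathcal E^q(f).
$$

The second concerns one walker whose partner is drawn afresh at every step.

**Lemma 4.6.** Let $\mu,\mu'$ be log-concave densities with $\int\min\{\mu,\mu'\}\ge\omega$. With $x'=y+z(x-y)$, define

$$
\mathcal D(f)=\frac12\iiint\mu'(y)g(z)\min\{\mu(x),z^{d-1}\mu(x')\}\,(f(x')-f(x))^2\,dx\,dy\,dz.
$$

Then $\operatorname{Var}_\mu f\lesssim\mathcal D(f)$ for all $f\in L^2(\mu)$.

Most of the work is in Lemma 4.5. On each level set of $q$, we smooth $f$ by averaging over products of small stretch moves. We then compose it with a map that inflates flat ensembles. This map is the gradient of a strongly convex function, so its Jacobian determinant controls its derivative even where the derivative is unbounded.

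The result is a comparison with the Gibbs sampler that resamples one walker at a time while preserving the orientation. Antisymmetry alone gives that sampler a polynomial conductance. Appendix B contains the proofs.

## 5 Understanding the Failure of Geometric Ergodicity

Throughout this section $d\ge2$ and $k\ge2$. The proofs are in Appendix D.

### 5.1 Failure with $kd$ Walkers

**Definition 5.1 (Separating wells).** A continuous density $\pi$ has *$k$ separating wells* if there is $c_0>0$ such that the following holds for arbitrarily large $\rho$. There are a hyperplane $\mathcal H$ with $\lambda=\sup_{\mathcal H}\pi\in(0,\infty)$ and points $b_1,\dots,b_k\in\mathcal H$, at mutual distances at least $\rho^2$, such that for $x\in\mathcal H$,

$$
\pi(x)\ge c_0\lambda\ \text{ if }\min_c|x-b_c|\le1,\qquad
\pi(x)\le e^{-\rho}\lambda\ \text{ if }\min_c|x-b_c|\ge\rho.
$$

**Theorem 5.2.** If $\pi$ has $k$ separating wells, then $\operatorname{gap}_N(\pi)=0$ for all $N\le kd$.

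**Corollary 5.3.** For each of the following targets, with arbitrary positive weights, the stretch move is geometrically ergodic if and only if $N\ge kd+1$.

(i) The law of $(u,y)\in\mathbb R^{d-1}\times\mathbb R$, where $u\sim\mathcal N(0,I)$ and $y\mid u\sim\sum_{c=1}^kw_c\,\mathcal N(\theta_c^\top u,1)$, with distinct $\theta_1,\dots,\theta_k$.

(ii) A mixture of $k=2$ Gaussians for which $\Sigma_1-\Sigma_2$ has both a positive and a negative eigenvalue.

In (i) the slopes may be arbitrarily small. So the threshold $kd+1$ occurs for targets arbitrarily close to the standard Gaussian in total variation.

### 5.2 Failure with Any Number of Walkers

By Corollary 4.3, $d+2$ walkers suffice for a bounded perturbation of the Gaussian potential. Boundedness cannot be relaxed to any rate of growth.

**Theorem 5.4.** Let $\psi:[0,\infty)\to(0,\infty)$ tend to infinity. There is a smooth $W$ on $\mathbb R^d$ with bounded Hessian and $|W(x)|+|\nabla W(x)|\le\psi(|x|)$ such that the stretch move for $\pi\propto\exp(-|x|^2/2-W(x))$ is not geometrically ergodic for any $N$.

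If $\psi(r)=o(r)$, then $\nabla\log\pi(x)=-x+o(|x|)$. Gaussian random-walk Metropolis is geometrically ergodic on such a target, by the criterion of Jarner and Hansen (2000).

## 6 Conclusion

For $d,k\ge2$, exactly $kd+1$ walkers are needed to make the stretch move geometrically ergodic on all overlapping mixtures of $k$ log-concave densities. For general smooth targets with Gaussian tails, no ensemble size suffices.

The exponent in Theorem 4.2 is large, and we have not optimized it. The negative results concern the random-scan chain of Definition 2.1. They come from rare ensembles, so they do not exclude fast mixing to a fixed accuracy from a warm start.

## A Preliminaries on Markov Chains and Log-Concave Densities

After a change on a null set, a log-concave density is proportional to $e^{-V}$, where $V:\mathbb R^d\to[0,\infty]$ is convex, has compact sublevel sets, and vanishes at some point $x_*$. We always use this form. We also use the following known results.

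**Fact A.1 (Lawler and Sokal, 1988).** Let $\mathcal D$ be the Dirichlet form of a reversible Markov kernel. If $\operatorname{Var}f\le A\,\mathcal D(f)$ for all indicators $f$, then $\operatorname{Var}f\le8A^2\mathcal D(f)$ for all $f\in L^2$.

**Fact A.2 (Efron–Stein).** Under a product measure, $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in coordinate $i$.

**Fact A.3 (John).** Every convex body in $\mathbb R^d$ has an affine image $K$ with $B\subseteq K\subseteq dB$.

**Fact A.4 (Kannan et al., 1995; Lovász and Vempala, 2007).** If $\mu$ is log-concave with covariance $\Sigma$, every measurable partition $S_0,S_1,S_2$ of $\mathbb R^d$ satisfies

$$
\operatorname{dist}(S_0,S_1)\,\mu(S_0)\mu(S_1)\le C\sqrt{\operatorname{tr}\Sigma}\;\mu(S_2).
$$

Marginals of $\mu$ are log-concave. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$.

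**Fact A.5 (Acosta and Durán, 2004).** On a convex domain of diameter $D$, a function $G\in W^{1,1}$ with mean $\bar G$ satisfies $\int|G-\bar G|\le\frac D2\int|\nabla G|$.

**Fact A.6 (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).** A reversible chain on a Euclidean space is geometrically ergodic if and only if it is irreducible and aperiodic on a set of full measure and has norm less than one on mean-zero $L^2$ functions.

**Proof of Lemma 2.2.** Let $2\le n\le N$, and let $S$ be a set of $n$ walkers. Conditioning on the other walkers gives

$$
\sum_{i\ne j\in S}\mathcal E^\Pi_{ij}(f)\ge n(n-1)\operatorname{gap}_n(\pi)\,\mathbb E\operatorname{Var}_Sf.
$$

Average over a uniform choice of $S$. The left side becomes $\frac{n(n-1)}{N(N-1)}\mathcal E^\Pi(f)$. In the orthogonal Hoeffding decomposition $f=\sum_If_I$, we have $\mathbb E\operatorname{Var}_Sf=\sum_{I\cap S\ne\emptyset}\|f_I\|^2$. Each nonempty $I$ meets $S$ with probability at least $n/N$. Thus $\operatorname{gap}_N\ge\frac nN\operatorname{gap}_n$. ∎

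## B Omitted Derivations in Section 4

### B.1 Proof of Theorem 4.2

By Lemma 2.2 we may take $N=N_0$, so that $N\lesssim1$. For a label vector $\mathbf c\in\{1,\dots,k\}^N$, let $\Pi_{\mathbf c}=\bigotimes_i\pi_{c_i}$. Then $\Pi=\mathbb E\,\Pi_{\mathbf c}$, where the labels are independent with law $w$.

**Fixed labels.** We first show that, for every $\mathbf c$,

$$
\operatorname{Var}_{\Pi_{\mathbf c}}f\lesssim\mathcal E^{\Pi_{\mathbf c}}(f).\tag{3}
$$

In this step all norms, expectations and forms refer to $\Pi_{\mathbf c}$. Since $N>kd$, some $m=d+1$ walkers share a label. Call them $x_1,\dots,x_m$, with common law $\mu$ and orientation $o$. Put

$$
f_1=\mathbb E[f\mid o,x_{m+1},\dots,x_N],\qquad f_2=\mathbb E[f\mid o].
$$

Lemma 4.5, applied with the other walkers fixed, gives $\|f-f_1\|^2\lesssim\mathcal E(f)$. By (2), $\mathcal E(f_1)\lesssim\mathcal E(f)$.

A transposition changes the sign of $o$ and preserves the set $\{x_1,\dots,x_m\}$. Hence, conditionally on $o$, a uniformly chosen member of this set has law $\mu$. For $i>m$, it follows that $\frac1m\sum_{j\le m}\mathcal E_{ij}(f_1)$ is the expectation of the form in Lemma 4.6, applied to $f_1$ as a function of $x_i$ with partner law $\mu$. So $\mathbb E\operatorname{Var}_if_1\lesssim\mathcal E(f)$.

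Fact A.2, conditionally on $o$, now gives $\|f_1-f_2\|^2\lesssim\mathcal E(f)$. By (2) again, $\mathcal E(f_2)\lesssim\mathcal E(f)$.

Write $f_2=\alpha+\beta o$, so that $\operatorname{Var}f_2=\beta^2$. Since $N>m$, the function $o$ does not depend on $x_N$. Lemma 4.6 with partner $x_N$ gives

$$
1=\operatorname{Var}o\le\sum_{i\le m}\mathbb E\operatorname{Var}_io\lesssim\sum_{i\le m}\mathcal E_{iN}(o).
$$

Thus $\beta^2\lesssim\mathcal E(f_2)\lesssim\mathcal E(f)$, which proves (3).

**Changing labels.** By (1) and (3), $\mathbb E\operatorname{Var}_{\Pi_{\mathbf c}}f\lesssim\mathcal E^\Pi(f)$. Let $\bar f(\mathbf c)$ be the mean of $f$ under $\Pi_{\mathbf c}$. If $\mathbf c$ and $\mathbf c'$ differ in one coordinate, then $\min\{\Pi_{\mathbf c},\Pi_{\mathbf c'}\}$ has mass at least $\omega$. Integrating against it gives

$$
\omega\,(\bar f(\mathbf c)-\bar f(\mathbf c'))^2\le2\operatorname{Var}_{\Pi_{\mathbf c}}f+2\operatorname{Var}_{\Pi_{\mathbf c'}}f.
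$$

Fact A.2 for the labels yields $\operatorname{Var}\bar f\le(2N/\omega)\,\mathbb E\operatorname{Var}_{\Pi_{\mathbf c}}f$. By the law of total variance, $\operatorname{Var}_\Pi f\lesssim\mathcal E^\Pi(f)$. ∎

### B.2 Proof of Lemma 4.5

Let $m=d+1$, $n=md$ and $\mu\propto e^{-V}$. View an ensemble as an $m\times d$ matrix with rows $x_i$, and let $O=\{o=1\}$. For a weight $p$, define

$$
v_i^p(f)=\inf_u\int(f-u)^2\,p,
$$

where $u$ ranges over functions that do not depend on $x_i$. A set used as a weight stands for its indicator.

**Lemma B.1.** Let $h>0$, $L=\{X:\sum_iV(x_i)\le h\}$ and $\Lambda=L\cap O$. Every indicator $f$ satisfies $v_i^\Lambda(f)\lesssim\mathcal E^\Lambda(f)$, uniformly in $h$ and $V$.

We first deduce Lemma 4.5. Put $p=q\mathbf 1_O$. Apart from the maximal level, the nonempty superlevel sets $\{p\ge s\}$, $s>0$, are the sets in Lemma B.1. With the other walkers fixed, the constraint $X\in O$ confines $x_i$ to a half-space, so $p$ is log-concave in $x_i$. For an indicator $f$, Lemma C.1 on each such fibre, Lemma B.1 and (1) give

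$$
v_i^p(f)\le(d+1)\int_0^\infty v_i^{\{p\ge s\}}(f)\,ds\lesssim\int_0^\infty\mathcal E^{\{p\ge s\}}(f)\,ds\le\mathcal E^p(f).
$$

By Lemma C.2, $\operatorname{Var}_q(f\mid O)\lesssim\mathcal E^p(f)$ for indicators. Fact A.1 extends this to all $f$. The same holds on $\{o=-1\}$ by symmetry, and adding the two inequalities proves Lemma 4.5.

**Proof of Lemma B.1.** Write $\mathcal E=\mathcal E^\Lambda(f)$. The statement is affine invariant, so we may assume that $K=\{V\le h/m\}$ satisfies $B\subseteq K\subseteq dB$. Then $K^m\subseteq L$. For $X\in L$, convexity gives $x_*+(x_i-x_*)/m\in K$, so every row satisfies $|x_i|\le3n$. Set

$$
s_0=\frac1{4n},\qquad\tau=\frac{s_0}{6n},\qquad\varepsilon=\frac\tau{4n}.
$$

**Step 1: fixed sequences of moves.** A *contraction of size $t\in[0,1)$* is a matrix $I+t\,e_i(e_j-e_i)^\top$ with $i\ne j$. It is stochastic, and multiplying $X$ by it on the left performs $T^{ij}_{1-t}$.

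Fix $i,j$, write $T_z=T_z^{ij}$, and let

$$
e(z)=\int\mathbf 1_\Lambda(X)\mathbf 1_\Lambda(T_zX)\,|f(T_zX)-f(X)|\,dX.
$$

Suppose $\varepsilon\le1-z\le1/(2d)$ and $u\in[z,1]$. If $X$ and $T_zX$ lie in $\Lambda$, so does $T_uX$, because $L$ is convex and moves preserve $O$. Since $T_z=T_{z/u}T_u$ and $u^{-d}\le2$, we get $e(z)\le e(u)+2e(z/u)$. Integrating against $du/u$ gives

$$
\varepsilon\,e(z)\le3\int_z^1e(u)\frac{du}u\le C\mathcal E.
$$

Now let $M$ be a product of at most $n$ contractions, each of size at least $\varepsilon$, with total size at most $1/(2d)$. Every partial product has Jacobian at least $1/2$ on ensembles. Telescoping gives

$$
\int_S|f(MX)-f(X)|\,dX\lesssim\mathcal E\tag{4}
$$

for every $S\subseteq\Lambda$ that all the partial products map into $\Lambda$.

Let $\mathcal M$ be the set of all products of contractions with total size at most $\tau$. Write $\|\cdot\|_\infty$ for the maximal absolute row sum. Each $M\in\mathcal M$ has column sums at most $e^\tau$ and satisfies $\|M-I\|_\infty\le2\tau$. Define

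$$
L'=\{X:MX\in L\text{ for all }M\in\mathcal M\},\qquad\Lambda'=L'\cap O.
$$

The set $L'$ is convex, and $K^m\subseteq L'\subseteq L$.

**Step 2: smoothing.** There are $n$ ordered pairs $i\neq j$. For $a\in\mathbb R^n$, let $A(a)$ be the matrix with off-diagonal entries $a$ and row sums one. For $t\in[\varepsilon,4\varepsilon]^n$, let $M(t)\in\mathcal M$ be the product, in a fixed order, of one contraction of size $t_{ij}$ for each pair. Expanding the product shows that $M(t)=A(t+r(t))$, where $r$ is continuous and

$$
\max_{i\ne j}|r_{ij}(t)|\le e^{2\tau}-1-2\tau\le4\tau^2\le\varepsilon.
$$

For $a\in[2\varepsilon,3\varepsilon]^n$, the map $t\mapsto a-r(t)$ sends $[\varepsilon,4\varepsilon]^n$ into itself. By Brouwer's theorem, $A(a)=M(t)$ for some $t$. Hence (4) holds with $M=A(a)$ and $S=\Lambda'$.

Let $\phi$ be a smooth product density supported in $[2\varepsilon,3\varepsilon]^n$ with $\int|\nabla\phi|\le Cn/\varepsilon$. Define

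$$
F(X)=\int\phi(a)f(A(a)X)\,da.
$$

For $X\in O$, the map $a\mapsto A(a)X$ is an affine bijection given by barycentric coordinates, and it depends smoothly on $X$. So $F$ is smooth on $O$.

Let $\widehat X$ be $X$ with its mean row subtracted, and let $\sigma(X)>0$ be the $d$-th singular value of $\widehat X$. Given a direction $\Delta$ with $|\Delta|=1$, put $E=\Delta\widehat X^{+}$, using the pseudoinverse. Then $E\mathbf 1=0$, $EX=\Delta$ and $|E|\le1/\sigma(X)$. We have

$$
A(a)(X+\lambda\Delta)=A(a+\lambda\xi(a))X,
$$

where $\xi(a)$ is the off-diagonal part of $A(a)E$. The field $\xi$ is affine, and $|\xi|+|\operatorname{div}\xi|\lesssim|E|$ on the support of $\phi$. Change variables and differentiate at $\lambda=0$. Since $\int\operatorname{div}(\phi\xi)=0$, this gives

$$
\partial_\Delta F(X)=-\int\operatorname{div}(\phi\xi)(a)\,\big(f(A(a)X)-f(X)\big)\,da.
$$

Therefore $\sigma(X)|\nabla F(X)|\lesssim\int(\phi+|\nabla\phi|)\,|f(A(a)X)-f(X)|\,da$. With (4), we obtain

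$$
\int_{\Lambda'}|F-f|+\int_{\Lambda'}\sigma\,|\nabla F|\lesssim\mathcal E.\tag{5}
$$

**Step 3: inflating flat ensembles.** Let $U(X)=\widehat X(\widehat X^\top\widehat X)^{-1/2}$. Its columns are orthonormal, so $U(X)\in B^m$. On $O$, it is the gradient of the nuclear norm of $\widehat X$, which is a convex function of $X$. For $0\le s\le s_0$, define

$$
\Phi_s(X)=(1-2s)X+sU(X).
$$

This map has four properties.

1. It multiplies $\widehat X$ on the right by the positive definite matrix $(1-2s)I+s(\widehat X^\top\widehat X)^{-1/2}$. So it preserves $O$, and $\sigma(\Phi_sX)\ge s$.
2. It is the gradient of a strongly convex function. So it is injective, and $D\Phi_s$ is symmetric with eigenvalues at least $1-2s$. Since $(1-2s)^n\ge1/2$, we get $\det D\Phi_s\ge\frac12\max\{1,\|D\Phi_s\|_{\rm op}\}$.
3. It maps $\Lambda$ into $\Lambda$ and $\Lambda'$ into $\Lambda'$, because $\Phi_s(X)$ is a convex combination of $X$, $U(X)$ and $0$.
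4. For $s=s_0$, it maps $\Lambda$ into $\Lambda'$. Indeed, let $Y=\Phi_{s_0}X$ and $M\in\mathcal M$. The rows of $(M-I)Y$ have norm at most $6n\tau=s_0$. So $MY=(1-2s_0)X+s_0U(X)+s_0Z$ with $Z\in B^m$, and this lies in $L$.

Put $G=F\circ\Phi_{s_0}$. Properties 1, 2 and 4 give

$$
\int_\Lambda|\nabla G|\le2\int_{\Phi_{s_0}(\Lambda)}|\nabla F|\le\frac2{s_0}\int_{\Lambda'}\sigma|\nabla F|\lesssim\mathcal E.\tag{6}
$$

Since $|\partial_s\Phi_s|\lesssim1$ on $\Lambda$, properties 1, 2 and 3 give

$$
\int_{\Lambda'}|G-F|\lesssim\int_0^{s_0}\!\int_{\Lambda'}|\nabla F|\circ\Phi_s\,dX\,ds\le2\int_0^{s_0}\!\int_{\Lambda'}\mathbf 1\{\sigma\ge s\}\,|\nabla F|\,dX\,ds\le2\int_{\Lambda'}\sigma|\nabla F|.
$$

Together with (5), this yields

$$
\int_{\Lambda'}|f-G|\lesssim\mathcal E.\tag{7}
$$

**Step 4: from $\Lambda'$ to $\Lambda$.** Let $\Lambda_j$ be the part of $\Lambda$ where walker $j$ has the smallest value of $V$. Let $H_t=(1-t)I+t\mathbf 1e_j^\top$. The matrix $H_\tau$ is a product of $d$ contractions of size $\tau$ toward walker $j$.

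For $X\in\Lambda_j$, put $v=(V(x_i)-V(x_j))_i\ge0$. For any stochastic matrix $M$, convexity gives

$$
\sum_iV((MX)_i)\le mV(x_j)+\|Mv\|_1,
$$

with equality for $M=I$. So $MX\in L$ whenever $\|Mv\|_1\le\|v\|_1$. This condition holds for the partial products of $H_\tau$. It also holds for $MH_\tau$ with $M\in\mathcal M$, because $H_\tau v=(1-\tau)v$ and $e^\tau(1-\tau)\le1$.

Hence (4) applies to $H_\tau$ on $\Lambda_j$, and $H_\tau\Lambda_j\subseteq\Lambda'$. It follows that

$$
\int_{\Lambda_j}|f-G|\le\int_{\Lambda_j}|f-f\circ H_\tau|+2\int_{\Lambda'}|f-G|+\int_{\Lambda_j}|G\circ H_\tau-G|.
$$

The first two terms are $\lesssim\mathcal E$ by (4) and (7). For the third, integrate $\nabla G$ along $H_tX$, $0\le t\le\tau$. These paths stay in $\Lambda$ and have speed $\lesssim1$, and the maps $H_t$ have Jacobian at least $1/2$. So (6) bounds the third term too. Summing over $j$ gives $\int_\Lambda|f-G|\lesssim\mathcal E$.

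**Step 5: fibres.** With all walkers but $x_i$ fixed, the fibre of $\Lambda$ is convex with diameter at most $6n$. Let $\bar G$ be the mean of $G$ on this fibre. Both $f$ and $\bar G$ take values in $[0,1]$. Fact A.5, Step 4 and (6) give

$$
v_i^\Lambda(f)\le\int_\Lambda|f-\bar G|\le\int_\Lambda|f-G|+3n\int_\Lambda|\nabla G|\lesssim\mathcal E.\qquad∎
$$

### B.3 Proof of Lemma 4.6

The form $\mathcal D$ belongs to a $\mu$-reversible kernel, so by Fact A.1 we may take $f$ to be an indicator. Write $\mu\propto e^{-V}$ and $\mu'\propto e^{-V'}$.

Since $V(x)/2\ge V((x+x_*)/2)$, we have $\mathbb E_\mu e^{V/2}\le2^d$. With $H=2\ln(2^{d+2}/\omega)$, this gives $\mu(V>H)\le\omega/4$, and likewise $\mu'(V'>H)\le\omega/4$. So the convex body $K=\{V\le H,\ V'\le H\}$ has mass at least $\omega/2$ under both laws.

Choose coordinates with $B\subseteq K\subseteq dB$. By the density bound in Fact A.4, each coordinate has standard deviation at most $4d/\omega$ under $\mu$.

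Let $\eta=1/(4(d+H))$, so that $(1-\eta)^de^{-\eta H}\ge3/4$. Let $\mathsf Q(x,\cdot)$ be the law of $x'=(1-t)x+tY$, where $Y\sim\mu'(\cdot\mid K)$ and $t$ is independent and uniform on $[\eta/2,\eta]$.

Convexity gives $V(x')\le V(x)+\eta H$, so the stretch move accepts each such proposal with probability at least $3/4$. The density of $(Y,1-t)$ is $\lesssim\mu'(y)g(z)$. Therefore

$$
\beta:=\int\mu(x)\,\mathsf Q\big(x,\{f\ne f(x)\}\big)\,dx\lesssim\mathcal D(f).
$$

Next let $|v|\le\eta$ and $y\in K$. Since $-v/\eta\in K$, the point $(1-\eta)y-v$ lies in $K$, and $V'$ there is at most $V'(y)+\eta H$. So the density of $Y+v$ is at least $3/4$ times the density of $(1-\eta)Y$. This also holds for $v=0$, so $Y$ and $Y+v$ are within $1/4$ in total variation. Consequently,

$$
\|\mathsf Q(x,\cdot)-\mathsf Q(\tilde x,\cdot)\|_{\rm TV}\le1/4\quad\text{whenever }|x-\tilde x|\le\eta^2/2.
$$

For $l\in\{0,1\}$, let $S_l=\{x:f(x)=l,\ \mathsf Q(x,\{f\ne l\})<1/4\}$. These two sets are at distance at least $\eta^2/2$, and the complement of their union has mass at most $4\beta$. By Fact A.4,

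$$
\operatorname{Var}_\mu f\le\mu(S_0)\mu(S_1)+4\beta\lesssim\beta\lesssim\mathcal D(f).\qquad∎
$$

### B.4 Proof of Corollary 4.3

At $N=N_0$, replacing $\pi$ by $\tilde\pi$ changes the form and the variance by factors of at most $e^{bN_0}$ each. By Theorem 4.2 and Lemma 2.2,

$$
N\operatorname{gap}_N(\tilde\pi)\ge e^{-2bN_0}(\omega/2d)^C\quad\text{for all }N\ge N_0.
$$

Lemma C.3 bounds the negative spectrum. This gives the contraction in $\chi^2$, and hence convergence in total variation from every law absolutely continuous with respect to $\tilde\pi^{\otimes N}$.

It remains to check irreducibility and aperiodicity. Let $S$ be the set of affinely spanning ensembles with all walkers in the interior of the support of $\pi_1$. It has positive measure, so by the $L^2$ contraction almost every state reaches it with positive probability.

From $X\in S$, perform one move for each pair, with all $z_{ij}$ near $1$. These moves have positive acceptance probability. The map from $(z_{ij})$ to the final ensemble is a submersion near $1$, because for each $i$ the vectors $x_i-x_j$ span $\mathbb R^d$. So the resulting law has a nonzero absolutely continuous part.

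Thus, from almost every state, each set of positive measure has positive probability at all large times. Fact A.6 applies. ∎

## C Auxiliary Results for the Proof of Theorem 4.2

**Lemma C.1 (Level sets).** For an integrable log-concave function $p$ on $\mathbb R^d$ and a bounded function $f$,

$$
\inf_\gamma\int(f-\gamma)^2p\le(d+1)\int_0^\infty\Big(\inf_\gamma\int_{\{p\ge s\}}(f-\gamma)^2\Big)ds.
$$

**Proof.** We may assume that $p\propto e^{-V}$ is a probability density. Give $(x,h)$ the density proportional to $e^{-h}\mathbf 1\{V(x)\le h\}$. By the Brunn–Minkowski inequality, $\ell(h)=\operatorname{vol}\{V\le h\}^{1/d}$ is concave on $[0,\infty)$. It is also continuous and nondecreasing.

The variable $r=\ell(h)$ determines the level set up to a null set. So the claim is that $\operatorname{Var}\mathbb E[f\mid r]\le\frac d{d+1}\operatorname{Var}f$. Equivalently, the reversible chain $\mathsf R$ that draws $x$ given $r$, and then $r'$ given $x$, has norm at most $d/(d+1)$ on mean-zero functions.

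Let $\ell^{-1}(y)=\inf\{h\ge0:\ell(h)\ge y\}$. One step of $\mathsf R$ is

$$
r'=\ell\big(\ell^{-1}(r\,u^{1/d})+\zeta\big),
$$

with $u$ uniform on $[0,1]$ and $\zeta$ an independent standard exponential. The map $y\mapsto\ell(\ell^{-1}(y)+\zeta)$ is $1$-Lipschitz, by concavity and the identity $\ell(\ell^{-1}(y))=\max\{y,\ell(0)\}$. So $\mathsf R$ multiplies Lipschitz constants by at most $\mathbb Eu^{1/d}=d/(d+1)$.

Since $r$ has finite variance, $\operatorname{Var}(\mathsf R^t\varphi)=O((d/(d+1))^{2t})$ for every Lipschitz $\varphi$. The spectral theorem and the density of Lipschitz functions give the norm bound. ∎

**Lemma C.2 (Antisymmetric constraints).** Let $q=\mu^{\otimes m}$ with $m\ge2$. Let $o$ be an antisymmetric function with values $\pm1$ almost everywhere, and let $O=\{o=1\}$. For an indicator $f$, write $v_i=v_i^{q\mathbf 1_O}(f)$. Then

$$
\operatorname{Var}_q(f\mid O)\le Cm\sum_iv_i.
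$$

**Proof.** All integrals are against $q$. Let $f_i$ be the mean of $f$ given $O$ and all walkers but $x_i$. Then $\int_O(f-f_i)^2=v_i$ and $\int_O|f-f_i|=2v_i$.

*The first two walkers.* Fix $x_3,\dots,x_m$. Almost surely, exactly one of $(x_1,x_2)$ and $(x_2,x_1)$ lies in $O$. For sets $S,S'$, let $\alpha_{ab}$ be the $\mu$-mass of the points with $(\mathbf 1_S,\mathbf 1_{S'})=(a,b)$. Counting the pairs that contribute in either order gives

$$
\beta:=\int_O|\mathbf 1_S(x_1)-\mathbf 1_{S'}(x_2)|\ge\alpha_{11}\alpha_{00}+\tfrac12\alpha_{10}^2+\tfrac12\alpha_{01}^2.
$$

If $\alpha_{11}\le\alpha_{00}$, then

$$
\int_O\mathbf 1_S(x_1)\le\beta+(\alpha_{11}+\alpha_{10})(\alpha_{11}+\alpha_{01})\le\beta+2\alpha_{11}^2+\alpha_{10}^2+\alpha_{01}^2\le3\beta.
$$

Otherwise the same bound holds for the complement of $S$. Apply this to $S=\{f_2>t\}$ and $S'=\{f_1>t\}$, and integrate over $t$. For a median $\gamma\in[0,1]$ of $f_2$ on $O$, we get $\int_O|f_2-\gamma|\le3\int_O|f_2-f_1|$.

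Let $\bar f=\mathbb E[f\mid O,x_3,\dots,x_m]$, a function of $x_3,\dots,x_m$. Use $(f-\gamma)^2\le|f-\gamma|$ and the triangle inequality, and integrate over the fixed walkers. This gives

$$
\int_O(f-\bar f)^2\le8(v_1+v_2).\tag{8}
$$

*The remaining walkers.* Fix $i\ge3$ and all walkers other than $1,2,i$. Consider the positive semidefinite kernel

$$
\Gamma(y,y')=\mathbb E_{x_1,x_2}[o(x_1,x_2,y)\,o(x_1,x_2,y')]
$$

as an operator on $L^2(\mu)$. We claim that $\|\Gamma\|\le1/3$. For a unit vector $u\in L^2(\mu)$, let $R_l$ be the orthogonal projection onto $u$ in the $l$-th of the three variables. Antisymmetry gives $R_lR_{l'}o=0$ for $l\ne l'$, and $\|R_lo\|^2=\langle u,\Gamma u\rangle$ for each $l$. Bessel's inequality then gives $3\langle u,\Gamma u\rangle\le\|o\|^2=1$.

Since $\Gamma(y,y)=1$, Cauchy–Schwarz also gives $|(\Gamma\mathbf 1)(y)|\le1/\sqrt3$. Hence, for mean-zero $u$ and independent $y,y'\sim\mu$,

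$$
\tfrac12\mathbb E\big[(1+\Gamma(y,y'))(u(y)-u(y'))^2\big]=\|u\|^2+\mathbb E[u^2\,\Gamma\mathbf 1]-\langle u,\Gamma u\rangle\ge\Big(\frac23-\frac1{\sqrt3}\Big)\|u\|^2\ge\frac{\|u\|^2}{12}.
$$

The probability that $(x_1,x_2,y)$ and $(x_1,x_2,y')$ both lie in $O$ is $(1+\Gamma(y,y'))/4$. Let $X'$ be $X$ with $x_i$ resampled. Since $f_i(X)=f_i(X')$, we obtain

$$
\mathbb E\operatorname{Var}_i\bar f\le24\,\mathbb E\big[\mathbf 1_O(X)\mathbf 1_O(X')(\bar f(X)-\bar f(X'))^2\big]\le96\int_O(\bar f-f_i)^2\le C(v_1+v_2+v_i).
$$

Fact A.2 bounds $\operatorname{Var}_q\bar f$ by $Cm\sum_iv_i$. Together with (8) and $q(O)=1/2$, this proves the lemma. ∎

**Lemma C.3 (Negative spectrum).** For every target, the spectrum of $\mathsf P$ lies in $[-1+1/(Cd),\,1]$.

**Proof.** Fix a pair $(i,j)$, and let $(X_0,X_1)$ be one stationary update with that pair. It suffices to show that $\|f\|^2\le Cd\,J$, where $J=\mathbb E(f(X_0)+f(X_1))^2$.

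Let $X\sim\Pi$, $Y=T^{ij}_uX$ and $Z=T^{ij}_vX$, with $u,v$ independent and uniform on $[1,1+1/d]$. If $\Pi(Y)<\Pi(X)/6$, the proposal $Y$ is rejected with probability at least $1/2$. So this event contributes at most $CdJ$ to $\mathbb Ef(X)^2$. The same holds for $Z$.

Outside these two events, use

$$
4f(X)^2\le3\big[(f(X)+f(Y))^2+(f(X)+f(Z))^2+(f(Y)+f(Z))^2\big].
$$

For each of the moves $X\to Y$, $X\to Z$ and $Y\to Z$, the minimum in the Metropolis weight is at least $\Pi(X)/(6e)$. Their stretch factors $u$, $v$ and $v/u$ lie in $[1/2,2]$ and have densities at most $2d$, the last conditionally on $u$. Also $dX\le dY$. So each term contributes at most $CdJ$. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.2

By Lemma 2.2 it suffices to take $N=kd$. Fix $\rho\ge4$ as in Definition 5.1. After a rigid motion, points are $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$ and $\mathcal H=\{t=0\}$. Divide the walkers into $k$ groups of size $d$.

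**The trap.** Let $\mathcal Y$ be the set of horizontal positions $(y_1,\dots,y_N)$ for which, for each $c$, group $c$ is affinely independent and lies within distance $\rho$ of $b_c$. Each group then lies on the graph $t=\ell_c(y)$ of a unique affine function. Let $S_\delta$ be the set of ensembles with horizontal positions in $\mathcal Y$ for which all $d$ coefficients of every $\ell_c$ lie in $[-\delta,\delta]$.

Replacing the heights by these coefficients has Jacobian

$$
J(y)=\prod_c\big|\det[(1,y_i)]_{i\in\text{group }c}\big|.
$$

It depends only on differences within groups, and $\int_{\mathcal Y}J$ is bounded by a polynomial in $\rho$. By continuity of $\pi$,

$$
\lim_{\delta\to0}(2\delta)^{-N}\Pi(S_\delta)=\int_{\mathcal Y}J(y)\prod_i\pi(y_i,0)\,dy\ge c_1\lambda^N.\tag{9}
$$

Here $c_1>0$ depends only on $c_0,k,d$. It comes from restricting each walker to distance $1$ from its well.

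**Exits.** Call a proposal *far* if its horizontal position is at distance at least $\rho$ from every $b_c$. A move within group $c$ preserves $\ell_c$ and affine independence, and its horizontal position stays within $3\rho$ of $b_c$. So it either remains in $S_\delta$ or is far. Every exit therefore has one of two types.

*Far proposals.* Bound the Metropolis weight by $z^{d-1}\Pi(T_z^{ij}X)$. As in (9), the stationary flow of these moves from $S_\delta$, divided by $(2\delta)^N$, has upper limit at most $2^de^{-\rho}\lambda^N\int_{\mathcal Y}J$.

*Proposals that use a partner in another group and are not far.* Here $|y_i-y_j|\ge\rho^2-2\rho$. The relevant values of $z$ form at most $k$ intervals, each of length at most $2\rho/(\rho^2-2\rho)$. Since $g\le1$, their probability is at most $2k/(\rho-2)$.

Use $\mathbf 1_{S_\delta}$ as a test function and let $\delta\to0$. Since $\Pi(S_\delta)\to0$,

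$$
\operatorname{gap}_{kd}(\pi)\le\frac{2^de^{-\rho}}{c_1}\int_{\mathcal Y}J+\frac{2k}{\rho-2}.
$$

The right side tends to zero as $\rho\to\infty$. ∎

### D.2 Proof of Corollary 5.3

Corollary 4.3 gives sufficiency. For necessity, by Theorem 5.2 and Fact A.6, it is enough to exhibit separating wells.

On the hyperplane $\{e^\top x=R\}$, the weighted Gaussian density $w_c\,\mathcal N(a_c,\Sigma_c)$ equals

$$
\kappa_c\exp\big(-\tfrac12\zeta_c^2-\tfrac12(x-b_c)^\top\Sigma_c^{-1}(x-b_c)\big),
$$

where $\kappa_c>0$ does not depend on $e$ or $R$, and

$$
\zeta_c=\frac{R-e^\top a_c}{\sqrt{e^\top\Sigma_ce}},\qquad b_c=a_c+\frac{R-e^\top a_c}{e^\top\Sigma_ce}\,\Sigma_ce.
$$

So Definition 5.1 holds if there is a sequence of hyperplanes on which all the $\zeta_c$ agree and all the distances $|b_c-b_{c'}|$ tend to infinity.

(i) Choose a unit vector $e'\in\mathbb R^{d-1}$ for which the numbers $\theta_c^\top e'$ are distinct, and let $e=(e',0)$. Then $\zeta_c=R$ and $b_c=R(e',\theta_c^\top e')$. Let $R\to\infty$.

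(ii) Let $e_+$ and $e_-$ be unit eigenvectors of $\Sigma_1-\Sigma_2$ with eigenvalues of opposite signs. For large $R$, the difference $\zeta_1-\zeta_2$ has opposite signs at $e_+$ and $e_-$. It therefore vanishes at some $e_R$ on the arc between them. Along a subsequence $e_R\to e$, and dividing by $R$ shows that $e^\top\Sigma_1e=e^\top\Sigma_2e$. Hence

$$
\frac{b_1-b_2}R\to\frac{(\Sigma_1-\Sigma_2)e}{e^\top\Sigma_1e}.
$$

This limit is nonzero, because $e$ is a unit vector in the span of $e_+$ and $e_-$. ∎

### D.3 Proof of Theorem 5.4

Write $x=(y,t)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

For integers $k\ge2$ and $\rho\ge4$, choose $b_1,\dots,b_k\in\mathbb R^{d-1}$ at mutual distances at least $\rho^2$. Put $D=2\max_c|b_c|+4\rho$, and define

$$
U(y)=\rho^2+\sum_c\chi\Big(\frac{|y-b_c|}\rho\Big)\big(|y-b_c|^2-\rho^2\big)+\Big(1-\chi\Big(\frac{|y|}D\Big)\Big)\Big(\frac{|y|^2}2-\rho^2\Big).
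$$

Then $U\ge0$ and $U(b_c)=0$. Also $U\le1$ within distance $1$ of each $b_c$, and $U\ge\rho^2$ at distance at least $\rho$ from all of them.

At each point at most one of the nonconstant terms is nonzero. Each cutoff varies on a scale, $\rho$ or $D$, whose square bounds the accompanying quadratic where the cutoff varies. So the Hessian of $U$ is bounded independently of $k$ and $\rho$.

The function $w(y)=U(y)-|y|^2/2$ vanishes for $|y|\ge D$. Its Hessian is uniformly bounded, so $|\nabla w|=O(D)$ and $|w|=O(D^2)$. For any $R$, the function

$$
W_{k,\rho}(y,t)=w(y)\,\chi(|t-R|/D)
$$

is therefore smooth and compactly supported, with Hessian bounded independently of $k$, $\rho$ and $R$.

Enumerate the pairs $(k,\rho)$. Choose their values of $R$ to increase so quickly that the slabs $\{|t-R|\le D\}$ are disjoint and $|W_{k,\rho}(x)|+|\nabla W_{k,\rho}(x)|\le\psi(|x|)$ on each slab. This is possible because $\psi\to\infty$.

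Let $W=\sum_{k,\rho}W_{k,\rho}$. On the hyperplane $\{t=R\}$ belonging to $(k,\rho)$, the target is proportional to $e^{-U(y)}$. So it has $k$ separating wells for every $k$, with $c_0=1/e$. Theorem 5.2 and Fact A.6 complete the proof. ∎
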